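# The Price of Selfish Hyper-gradients in Personalized Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized decentralized bilevel optimization, $n$ clients train a shared model in $\mathbb R^d$, and each tunes its own hyperparameter. The hyper-gradient of the average loss costs about as much communication as training. A self-interested client, however, wants the hyper-gradient of its own loss. We determine what this costs. Let client $i$ differentiate the weighted loss $\sum_jK_{ij}F_j$, and let $\kappa$ be the inner condition number. In polynomially large dimension and at inverse-polynomial accuracy, the optimal load on the busiest client is $\tilde\Theta(\operatorname{rank}(K)\,d\sqrt\kappa)$ bits. Selfish hyper-gradients thus cost as much as $n$ training runs, even when each client needs only one number. The lower bound holds for all randomized protocols, on every network and with any number of rounds. It separates computing a Nash equilibrium from computing the cooperative optimum. It also shows that minimizing the sum of two clients' quadratics requires $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits, with no restriction on the form of the messages.

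## 1 INTRODUCTION

Personalized decentralized bilevel optimization (PDBO) describes many personalization methods as the tuning of client-wise hyperparameters around a jointly trained model [1]. Its gradient-based solvers have to compute hyper-gradients over a network.

Appendix E of [1] distinguishes two targets that account for the interaction between clients. *GlobalGrad* differentiates the average outer-cost with respect to each client's hyperparameter. *ClientGrad* differentiates only that client's outer-cost. In the comparison given there, GlobalGrad is available by exchanging vectors, whereas the one method listed for ClientGrad exchanges matrices. A later version regards GlobalGrad as the more informative target [2]. One might therefore expect a cheap algorithm for ClientGrad as well.

The question matters whenever clients have no reason to optimize for one another. A negative answer requires a lower bound for arbitrary messages, since clients could sketch their Hessians or encode several backward passes together. To our knowledge, the optimal dependence on the condition number was unknown in that generality even for ordinary training.

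This study proves that no cheap algorithm exists. Our contributions are the following:

- We prove a rank law. Weighted hyper-gradients cost $\operatorname{rank}(K)\,d\sqrt\kappa\log d$ bits, up to a factor $O(\log(n\kappa))$, already for scalar hyperparameters (Theorems 1 and 2).
- We prove that solving $r$ linear systems with a common matrix takes $\Omega(rd\sqrt\kappa\log(1/\epsilon))$ bits between two clients (Theorem 3). The case $r=1$ is distributed quadratic minimization.
- We prove that when $n\ge d$, ClientGrad forces the average client to send $\Omega(d^2)$ bits, essentially its whole Hessian (Theorem 4).

**Notation** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $P_V$ for the orthogonal projection onto $V$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants.

## 2 PRELIMINARIES

**PDBO** Client $i$ has an inner-cost $f_i$, an outer-cost $F_i$, and a hyperparameter $\lambda_i\in\mathbb R^{d_\lambda}$. The shared model is
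$$x^*(\lambda)=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^n f_i(x,\lambda_i).$$
At this point, client $i$ can evaluate
$$H_i=\nabla_x^2f_i,\qquad J_i=-\nabla_{\lambda_i}\nabla_xf_i\in\mathbb R^{d_\lambda\times d},\qquad v_i=\nabla_xF_i .$$
With $H=\sum_iH_i$, implicit differentiation gives
$$\mathrm d_{\lambda_i}F_j=J_iH^{-1}v_j+\mathbb 1_{ij}\,\partial_{\lambda_i}F_i .$$
The last term is local, so we omit it.

**Assumption 1.** Every $H_i$ is positive definite, $I\preceq H\preceq\kappa I$ with $\kappa\ge2$, $\|J_i\|\le1$, and $|v_i|\le1$.

**Communication protocols** Clients share randomness and write bits on a common board. The board and the randomness determine who writes next. Each bit is an arbitrary measurable function of these and of the writer's input. The contents of the board are the *transcript*. The *cost* is the largest number of bits written by one client, over all inputs and randomness.

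A protocol on a stochastic directed network can be simulated by drawing the links from the shared randomness and writing every transmitted bit on the board. As usual, a data-dependent decision to stay silent counts as a bit. Our lower bounds therefore apply to all the network types considered in [1].

## 3 WEIGHTED HYPER-GRADIENTS

A public matrix $K\in\mathbb R^{n\times n}$ specifies how much client $i$ cares about the outer-cost of client $j$. Client $i$ wants
$$g_i=J_iH^{-1}\sum_jK_{ij}v_j. \tag{1}$$
A protocol is *$\epsilon$-accurate* if, on every input satisfying Assumption 1, with probability at least $2/3$ every client $i$ outputs $\hat g_i$ with $|\hat g_i-g_i|\le\epsilon$.

**Assumption 2.** $K$ has rank $r\ge1$, and its nonzero singular values lie in $[1/d,n]$.

GlobalGrad is $K=\mathbf 1\mathbf 1^\top/n$, with $r=1$. If clients care about the average loss of their cluster, $r$ is the number of clusters. ClientGrad is $K=I$, with $r=n$. The mixture $(1-s)\mathbf 1\mathbf 1^\top/n+sI$ also satisfies Assumption 2 with $r=n$ for every $s\in[1/d,1]$.

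Every input is realized by the PDBO instance
$$f_i=\tfrac12x^\top H_ix-\lambda_i^\top J_ix,\qquad F_i=v_i^\top x+\tfrac12|\lambda_i|^2. \tag{2}$$
Here the minimizer of $\sum_jF_j$ is $\lambda_i=-g_i$ with $K=\mathbf 1\mathbf 1^\top$. If each client instead minimizes its own $F_i$, the unique Nash equilibrium is $\lambda_i=-g_i$ with $K=I$. Bounds for Eq. (1) are thus also bounds for solving these two problems, by gradient-based methods or otherwise.

## 4 COMMUNICATION COMPLEXITY OF HYPER-GRADIENT ESTIMATION

### 4.1 Upper bound via implicit differentiation

Factoring $K$ reduces Eq. (1) to $r$ linear systems. Standard acceleration and quantization then give the following bound, proved in Appendix A.

**Theorem 1.** Under Assumptions 1 and 2, for every $d_\lambda$ and $\epsilon\in(0,1)$, there is an $\epsilon$-accurate protocol of cost
$$O\Big(\min\Big\{rd\sqrt\kappa\,\log(n\kappa)\log\frac{n\kappa}\epsilon,\ \ d^2\log\frac{nd\kappa}\epsilon\Big\}\Big).$$

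### 4.2 The rank law

Our main result shows that neither the factor $r$ nor the factor $\sqrt\kappa$ can be removed.

**Theorem 2** (Rank law). Suppose that Assumptions 1 and 2 hold, $n\ge5$, $\kappa\ge C$, $d\ge(n\kappa)^C$, and $\epsilon\le d^{-12}$. Even for $d_\lambda=1$, every $\epsilon$-accurate protocol has cost at least
$$c\,r\,d\sqrt\kappa\,\log d .$$

For $\epsilon=d^{-a}$ with fixed $a\ge12$, Theorems 1 and 2 differ by $O(\log(n\kappa))$. In particular, GlobalGrad and the cooperative optimum of Eq. (2) cost $\tilde\Theta(d\sqrt\kappa)$. ClientGrad and the Nash equilibrium cost $\tilde\Theta(nd\sqrt\kappa)$.

The central step of the proof also gives a result about linear systems.

**Theorem 3.** Let $r\ge1$, $\kappa\ge C$, $\epsilon\le(r\kappa)^{-C}$, and $d\ge\epsilon^{-C}$. Two clients hold $H_1,H_2\succeq0$ with $I\preceq H_1+H_2\preceq\kappa I$, and unit vectors $a_1,\dots,a_r$ are public. Suppose that on every such input, with probability at least $2/3$, one client finds all the vectors $(H_1+H_2)^{-1}a_k$ within distance $\epsilon$. Then the protocol has cost at least $c\,rd\sqrt\kappa\log(1/\epsilon)$.

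**Outline of the proof** Two clients hold random rotations $A$ and $B$, and the solution of the linear system is a slowly decaying sum of alternating products of them. At checkpoints along an arbitrary protocol, we solve the system with $A$ and $B$ replaced by their conditional means. A resampling argument shows that these public estimates have small residuals and improve only gradually.

From their increments we extract $\Omega(r\sqrt\kappa\log(1/\epsilon))$ orthogonal directions on which the transcript predicts the rotations. By concentration of measure, each direction costs $\Omega(d)$ bits (Appendix B). Finally, we join two such systems through a third random matrix. Predicting one scalar then requires locating one of the two solution vectors (Appendix C).

### 4.3 Many clients

Theorem 2 assumes that $d$ is much larger than $n$. The next result holds for every ratio between them, and it bounds the load on the average client. Its proof is in Appendix D.

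**Theorem 4.** Suppose that Assumptions 1 and 2 hold, $n\ge2$, $d\ge9$, $\kappa=2$, $d_\lambda=1$, and $\epsilon\le(nd)^{-9}$. There is an input distribution on which every $\epsilon$-accurate protocol writes, in expectation, at least $n\,d\min\{r,d\}/200$ bits in total.

At inverse-polynomial accuracy, this matches Theorem 1 up to logarithms. When $n\ge d$, exchanging Hessians is therefore a nearly optimal way to compute ClientGrad.

## 5 RELATED WORK

**Hyper-gradient estimation over networks** Algorithms for GlobalGrad are known for a central server [3] and for directed networks [1, 2]. They exploit the reverse-mode principle that all derivatives of one scalar can be computed together [4]. Martens et al. [5] gave evidence, by a reduction from matrix multiplication, that this principle does not extend to Hessian diagonals. Babaioff et al. [6] found a communication overhead for incentives in another setting, the computation of payments. Theorems 2 and 4 give unconditional and nearly tight bounds for hyper-gradients.

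**Communication lower bounds** Tsitsiklis and Luo [7] initiated the study of the bit complexity of convex optimization. Their lower bound and its multi-client extension [8] have no polynomial dependence on $\kappa$. Vempala et al. [9] proved bounds quadratic in $d$ for linear systems with unrestricted conditioning. The factor $\sqrt\kappa$ is known for algorithms that obey a span condition or use prescribed compressors [10, 11]; see [12] for a recent discussion of the resulting $d\sqrt\kappa$ complexity. It is also known for randomized matrix-vector queries [13, 14]. These models exclude general encodings of a client's matrix, which Theorem 3 allows. Langberg et al. [15] bounded the communication for chains of independent matrices over $\mathbb F_2$. Our chain must reuse two real matrices, because its length cannot enlarge the dimension.

**Techniques** Our insertion of a few bits to reduce conditional variances adapts the pinning idea of Montanari [16] and Raghavendra and Tan [17]. Lemma 6 can be viewed as a version of asymptotic freeness [18] that survives conditioning on a transcript. Appendix A combines Polyak's method [19] with the differential quantization of [7]. Appendix D uses the classical discrepancy argument for the inner product [20].

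## 6 CONCLUSION

The communication needed for personalized hyper-gradients is governed by the number of linearly independent objectives among the clients. A common objective requires one linear solve, while $n$ selfish objectives require $n$.

Some limitations remain. The exponent $C$ in Theorem 2 is large, and we do not know whether $\min\{rd\sqrt\kappa,d^2\}$ is the right order in every dimension. The factor $\log(n\kappa)$ between our bounds is open. The results for scalar hyperparameters concern inverse-polynomial accuracy, and we do not determine the cost of coarser estimates.

## A UPPER BOUND

Throughout the appendices, $K=\sum_{k\le r}\sigma_k\alpha_k\beta_k^\top$ is a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_r$.

*Proof of Theorem 1.* We have $g_i=\sum_k\sigma_k\alpha_{k,i}J_iH^{-1}\sum_j\beta_{k,j}v_j$. It suffices, for each $k$, to publish $u^*=H^{-1}\sum_j\beta_{k,j}v_j$ within distance $\epsilon/n^2$. Note that $|u^*|\le\sqrt n$.

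Put $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $\varsigma=(1+\varrho)/2$, and $u_{-1}=u_0=0$. At step $t$, client $j$ publishes $\beta_{k,j}v_j-H_ju_t$ within distance $\varsigma^t/n$. With $\hat\rho_t$ denoting the sum of these vectors, everyone sets
$$u_{t+1}=u_t+(1-\varrho)^2\hat\rho_t+\varrho^2(u_t-u_{t-1}).$$
On each eigenspace of $H$, both characteristic roots of this recursion have modulus $\varrho$. The response to a unit perturbation after $l$ steps is therefore at most $(l+1)\varrho^l$. Since $\sum_l(l+1)(\varrho/\varsigma)^l=\kappa$, we obtain $|u_t-u^*|\le Cn\kappa\varsigma^t$. Hence $O(\sqrt\kappa\log(n\kappa/\epsilon))$ steps suffice.

A client's first vector lies in the unit ball. Each later one lies within $Cn\kappa^2\varsigma^t$ of its previously published vector. An index in a net of this ball takes $O(d\log(n\kappa))$ bits, which proves the first bound.

For the second bound, every client publishes the entries of $H_j$ and $v_j$ to precision $\epsilon/(2nd)^C$. ∎

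## B LOWER BOUND FOR LINEAR SYSTEMS

Two clients hold independent Haar-distributed $A,B\in SO(m)$. Fix $0<\gamma\le1/90$ and $\eta=\sqrt{1-\gamma}$. On $\mathbb R^m\oplus\mathbb R^m$, define
$$U(p,q)=(Bq,Ap),\qquad M=I-\eta U,\qquad S=(1-\eta)[e_1\cdots e_r],\qquad X=M^{-1}S .$$
The matrix $U$ is orthogonal, so $\|X\|\le1$.

**Proposition 5.** There are absolute constants $c_0\in(0,1/20)$ and $h_0$ with the following property. Let
$$h\ge h_0,\qquad m\ge h^{200},\qquad \max\{r,1/\gamma\}\le h^{c_0},\qquad \Lambda=c_0\,r\gamma^{-1}\log h .$$
Suppose that a deterministic protocol writes at most $\Lambda m$ bits, and that its transcript determines a subspace $V\subset\mathbb R^{2m}$ of dimension at most $m^{2/3}$. Then, with probability at least $0.99$, at most $r/100$ columns of $X$ lie within distance $1/h$ of $V$.

We choose $h_0$ after $c_0$, so that $1\le\Lambda\le h$. We also set
$$\delta=h^{-8},\qquad\theta=h^{-80},\qquad b=\lfloor\delta^2m/100\rfloor .$$

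### B.1 Preliminary lemmas

We use three standard facts.

**Concentration [21, 22].** If $\phi$ is 1-Lipschitz in the Frobenius norm, then $\mathbb Ee^{t(\phi(A)-\mathbb E\phi)}\le e^{Ct^2/m}$ for all real $t$. If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\phi$ is 1-Lipschitz, then $\Pr(\phi(u)>\mathbb E\phi+t)\le e^{-(m-2)t^2/2}$ for $t>0$.

**Donsker–Varadhan inequality.** If $\psi$ is bounded and $Y'$ is a copy of $Y$ independent of $Z$, then
$$\mathbb E\psi(Y,Z)\le I(Y;Z)+\log\mathbb Ee^{\psi(Y',Z)}. \tag{3}$$

**Rectangles.** In a deterministic protocol, the inputs that produce a given transcript form a product set. Independent inputs thus remain independent given the transcript.

The first lemma starts from a vector that the transcript cannot predict. It shows that alternating products applied to this vector are unpredictable for both clients, even with a long list of guesses.

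**Lemma 6** (Alternating products). Let $\Pi$ be a transcript with at most $e^{2\Lambda m}$ values. Let $z,w_A$ be functions of $(\Pi,A)$, and let $w_B$ be a function of $(\Pi,B)$. Suppose that all three lie in the unit ball of $\mathbb R^m$ and that $\|\mathbb E[zz^\top\mid\Pi]\|\le\theta$. Let $\Pi$ determine a nonempty list $\mathcal V$ of at most $4^b$ subspaces of $\mathbb R^m$, each of dimension at most $4m^{2/3}$.

With probability $1-O(h^{-23})$, each of the first $\lfloor h\rfloor$ vectors $y$ in the sequence $Bz,ABz,BABz,\dots$ satisfies
$$\max\Big\{|w_A^\top y|,\ |w_B^\top y|,\ \max_{W\in\mathcal V}|P_Wy|\Big\}\le2h^{-7}.$$

*Proof.* Let $k=\lfloor h\rfloor$ and $L=\lceil h^{40}\rceil$. Given $\Pi$, draw $A_1,\dots,A_L$ from the conditional law of $A$, independently of each other and of $B$. Each triple $(\Pi,A_i,B)$ has the law of $(\Pi,A,B)$. Put
$$w_i=w_A(\Pi,A_i),\qquad z_{i,s}=(A_iB)^s\,z(\Pi,A_i)\quad(0\le s\le k).$$
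Order the pairs $(i,s)$ lexicographically. Let $Q_{i,s}$ be the span of the vectors preceding $z_{i,s}$. Let $z_{i,s}^\perp$ be the component of $z_{i,s}$ orthogonal to $Q_{i,s}$, and let $\pi_{i,s}=|z_{i,s}-z^\perp_{i,s}|$.

Step $(i,s)$ *fails* if $|P_ZBz_{i,s}^\perp|>\delta$ for one of the subspaces
$$Z=\operatorname{span}(w_i,A_i^\top w_i)+W+A_i^\top W+A_i^\top(Q_{i,s}+\mathbb Rz_{i,s}),\qquad W\in\mathcal V .$$
Let $\Phi$ be the number of failing steps.

First replace $B$ by a Haar matrix independent of $(\Pi,A_1,\dots,A_L)$, and reveal the vectors $Bz_{i,s}$ in order. The past determines $z_{i,s}$ and all the subspaces $Z$. Given the past, $Bz_{i,s}^\perp$ is uniform on a sphere of radius at most one in $(BQ_{i,s})^\perp$, a space of dimension at least $0.99m$. Since $\dim Z\le\delta^2m/5$, the mean of $|P_ZBz_{i,s}^\perp|$ is at most $\delta/2$. The step thus fails with conditional probability at most
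$$4^be^{-\delta^2m/9}\le e^{-\delta^2m/18}.$$
In this experiment, therefore, $\mathbb Ee^{\delta^2m\Phi/18}\le2^{L(k+1)}$.

In the true experiment, $I(B;\Pi,A_1,\dots,A_L)=I(B;\Pi)\le2\Lambda m$. Eq. (3) gives $\mathbb E\Phi\le C\Lambda/\delta^2$.

Call $i$ *bad* if one of the following holds:

1. One of the steps $(i,s)$ fails.
2. $\pi_{i,0}>\delta$.
3. $|w^\top z^\perp_{i,s}|>\delta$ for some $s$ and some $w\in\{w_B,B^\top w_B\}$.

Given $\Pi$, the subspace $Q_{i,0}$ is independent of $A_i$. Thus $\mathbb E\pi_{i,0}^2\le L(k+1)\theta$, and case 2 has probability $O(h^{-23})$. The vectors $z^\perp_{i,s}$ are mutually orthogonal and have norm at most one. By Bessel's inequality, case 3 holds for at most $2/\delta^2$ indices. The expected fraction of bad indices is consequently
$$O\big(\Lambda/(\delta^2L)\big)+O(h^{-23})=O(h^{-23}).$$

Suppose that $i$ is not bad. For $s<k$, the last summand of $Z$ is $A_i^\top Q_{i,s+1}$, so $\pi_{i,s+1}\le\pi_{i,s}+\delta$. Hence $\pi_{i,s}\le(s+1)\delta$ for all $s\le k$. It follows that $|P_ZBz_{i,s}|$, $|w_B^\top z_{i,s}|$ and $|w_B^\top Bz_{i,s}|$ are at most $(k+2)\delta\le2h^{-7}$. These bounds include all those claimed for the triple $(\Pi,A_i,B)$. Averaging over $i$ finishes the proof. ∎

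The second lemma is deterministic. It converts gradual progress with small residuals into many directions on which $U$ is predictable.

**Lemma 7** (Extraction of directions). Let $V_0\subset\dots\subset V_N$ be subspaces of $\mathbb R^{2m}$. Put $E_t=(I-P_{V_t})X$ and $\Sigma_t=E_t^\top E_t+h^{-2}I$. Suppose that, for all applicable $t$,
$$(ME_t)^\top ME_t\preceq\gamma\Sigma_t,\qquad\Sigma_t-\Sigma_{t+1}\preceq\gamma\Sigma_t. \tag{4}$$
Then
$$\|P_{V_N}UP_{V_N}\|_F^2\ge\frac1{20\gamma}\log\frac{\det\Sigma_0}{\det\Sigma_N}-r .$$

*Proof.* We maintain a matrix $Y$ with $r$ columns in $V_t$, initially zero. With it we maintain
$$Z=E_t+Y,\qquad G=\Sigma_t+Y^\top Y,\qquad\Psi=\operatorname{tr}\big(G^{-1}(MZ)^\top MZ\big).$$
Initially $\Psi\le\gamma r$. When $t$ increases by one, we add $E_t-E_{t+1}$ to $Y$. This increment is orthogonal to $V_t$ and has Gram matrix $\Sigma_t-\Sigma_{t+1}$. Hence $Z$, $G$ and $\Psi$ do not change.

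After each increase, we repeat the following operation as long as possible. Take a $G$-orthonormal basis of $\mathbb R^r$ that diagonalizes $Y^\top Y$. If some basis vector $\phi$ has $\nu=|Y\phi|^2\ge8\gamma$, *extract* $w=Y\phi$. That is, redefine $Y$ to vanish on $\phi$, leaving it unchanged on the other basis vectors.

An extraction zeroes one eigenvalue of $Y^\top Y$ relative to $G$ and preserves the others. The repetition therefore ends with $Y^\top Y\preceq8\gamma G$. By Eq. (4), every extraction has $\nu\le9\gamma$. The extracted vectors are mutually orthogonal, because $w$ is orthogonal to the new $Y$ and to all later increments. Let $J$ be their number.

An extraction replaces $G$ by $\operatorname{diag}(1-\nu,1,\dots,1)$ in the chosen basis. At the end, $\Sigma_N\succeq(1-8\gamma)G$. Thus $\det\Sigma_N\ge(1-9\gamma)^{J+r}\det\Sigma_0$. Since $-\log(1-9\gamma)\le10\gamma$,
$$J\ge\frac1{10\gamma}\log\frac{\det\Sigma_0}{\det\Sigma_N}-r. \tag{5}$$

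An extraction also replaces the summand $|MZ\phi|^2$ of $\Psi$ by $|ME_t\phi|^2/(1-\nu)$. This is at most $\gamma$, by Eq. (4) and $\phi^\top\Sigma_t\phi=1-\nu$. As $\Psi\ge0$, the removed summands total at most $\gamma(r+J)$. We also have $Mw=MZ\phi-ME_t\phi$. The unit vectors $\hat w=w/|w|$ therefore satisfy
$$\sum|M\hat w|^2\le\frac{2\gamma(r+J)+2\gamma J}{8\gamma}=\frac J2+\frac r4 .$$
Finally, $|M\hat w|^2=1+\eta^2-2\eta\,\hat w^\top U\hat w\ge1-(\hat w^\top U\hat w)^2$. Hence
$$\|P_{V_N}UP_{V_N}\|_F^2\ge\sum(\hat w^\top U\hat w)^2\ge J/2-r/4,$$
and Eq. (5) gives the claim. ∎

### B.2 Proof of Proposition 5

**Pinning** Call a partial transcript *pinned* if, conditionally on it, $u^\top Aw$ and $u^\top Bw$ have variance at most $\theta$ for all unit vectors $u,w$. The empty transcript is pinned, since these variances equal $1/m$.

Cut the protocol into $N=\lceil\Lambda m/b\rceil$ blocks of at most $b$ bits. Then $N+1\le h^{18}$. After each block, insert extra bits until the transcript is pinned. To generate one, choose a form that violates the condition, and let the owner of the matrix announce whether it exceeds its conditional mean. Stop inserting once $b$ extra bits have been used in total. The enlarged protocol has at most $e^{2\Lambda m}$ transcripts.

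We show that this cap is rarely reached. Write $\bar A,\bar B$ for the conditional means. For a transcript of probability $p$ and any matrix $Z$, Jensen's inequality and concentration give
$$\langle Z,\bar A\rangle\le C\|Z\|_F^2/m+\log(1/p).$$
Taking $Z=m\bar A/(2C)$ yields $\|\bar A\|_F^2\le4Cm^{-1}\log(1/p)$, and likewise for $\bar B$. At the end of the protocol, therefore,
$$\mathbb E\big(\|\bar A\|_F^2+\|\bar B\|_F^2\big)=O(\Lambda).$$

The conditional means are martingales. The centered form $\chi$ used for an extra bit has $|\chi|\le2$ and conditional variance above $\theta$, so $\mathbb E|\chi|\ge\theta/2$. Revealing its sign increases $\|\bar A\|_F^2+\|\bar B\|_F^2$ by at least $(\mathbb E|\chi|)^2\ge\theta^2/4$ in conditional expectation. The expected number of extra bits is thus $O(\Lambda/\theta^2)$. The cap is reached with probability $O(h^{177}/m)=O(h^{-23})$.

**Public estimates** Let $\Pi_t$ be the transcript after block $t$ and its extra bits, with $\Pi_0$ empty. Define
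$$\bar U_t=\mathbb E[U\mid\Pi_t],\qquad\hat X_t=(I-\eta\bar U_t)^{-1}S,\qquad D_t=X-\hat X_t .$$
Then $\|\hat X_t\|\le1$ and
$$R_t:=MD_t=\eta(U-\bar U_t)\hat X_t,\qquad T_t:=D_t-R_t=\eta UD_t=\sum_{j\ge1}\eta^jU^jR_t .$$
Let $V_t$ be spanned by the columns of $\hat X_0,\dots,\hat X_t$, so that $\dim V_t\le h^{19}$. Put $V_{N+1}=V_N+V$. We claim that, with probability $1-O(1/h)$, all $t\le N$ satisfy
$$\|P_{V_t}R_t\|\le h^{-4},\qquad\|P_{V_{t+1}}T_t\|\le h^{-4},\qquad\|R_t^\top T_t\|\le h^{-4}. \tag{6}$$

Each column of $R_t$ has the form $(\rho^B,\rho^A)$ and has norm at most two. Here $\rho^A$ is a function of $(\Pi_t,A)$, and $\rho^B$ is a function of $(\Pi_t,B)$. Given a pinned $\Pi_t$, these parts are independent and centered, with covariances at most $\theta I$. The conditional mean of $\|P_{V_t}R_t\|_F^2$ is then at most $rh^{19}\theta$. Markov's inequality and a union bound prove the first part of Eq. (6).

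For a subspace $W\subset\mathbb R^m\oplus\mathbb R^m$, let $W'\subset\mathbb R^m$ be the sum of its two coordinate projections. Given $\Pi_t$, there are at most $4^b$ possibilities for $V_{t+1}'$, each of dimension at most $4m^{2/3}$. Apply Lemma 6 with this list. Take $z=\rho^A/2$ if $\Pi_t$ is pinned, and $z=0$ otherwise. Take $w_A,w_B$ to be the two parts of any column of $R_t/2$. Apply the lemma also with the clients exchanged.

There are $2r^2(N+1)\le2h^{19}$ applications, so all succeed with probability $1-O(h^{-4})$. The two components of $U^j(\rho^B,\rho^A)$ are the alternating products covered by the lemma. The terms $j\le h$ of $T_t$ thus contribute $O(r\cdot h\cdot h^{-7})=O(h^{-5})$ to the last two norms in Eq. (6). The other terms contribute $O(\eta^h/\gamma)=O(h^{-5})$. This proves the claim.

**Small residuals and gradual progress** Assume Eq. (6). In this paragraph, $\approx$ means equality up to $O(h^{-4})$ in spectral norm. Since $D_t=R_t+T_t$ and $T_t^\top T_t=\eta^2D_t^\top D_t$,
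$$R_t^\top R_t\approx\gamma D_t^\top D_t .$$
Define $E_t$ and $\Sigma_t$ as in Lemma 7, for $t\le N+1$. For $t\le N$, we have $E_t=(I-P_{V_t})D_t\approx D_t$, and so
$$ME_t\approx R_t,\qquad E_t-E_{t+1}=P_{V_{t+1}}E_t\approx P_{V_{t+1}}R_t .$$
Both $(ME_t)^\top ME_t$ and $\Sigma_t-\Sigma_{t+1}$ are therefore at most $\gamma E_t^\top E_t+Ch^{-4}I$. As $Ch^{-4}\le\gamma h^{-2}$, Eq. (4) holds for all $t\le N$.

Moreover, $\bar U_0=0$ gives $R_0=\eta US$, so $R_0^\top R_0\succeq\gamma^2I/5$. Eq. (4) then implies $\Sigma_0\succeq\gamma I/8$.

**Counting** For a fixed $W\subset\mathbb R^m$ of dimension at most $2h^{19}$, the function $\|P_WAP_W\|_F$ is 1-Lipschitz. Its mean is at most $\dim W/\sqrt m\le1$. Apply concentration to $A$ and $B$, with a union bound over the at most $e^{2\Lambda m}$ possibilities for $V_N'$. With probability $1-O(e^{-m})$,
$$\|P_{V_N}UP_{V_N}\|_F^2\le C\Lambda .$$
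Lemma 7 now gives $\log(\det\Sigma_0/\det\Sigma_N)\le20\gamma(C\Lambda+r)$.

Suppose that $q$ columns of $X$ lie within $1/h$ of $V$. Hadamard's inequality and Eq. (4) give
$$(1-\gamma)^r\det\Sigma_N\le\det\Sigma_{N+1}\le2^rh^{-2q}.$$
Combining these estimates with $\det\Sigma_0\ge(\gamma/8)^r$,
$$2q\log h\le C\gamma\Lambda+Cr\log(1/\gamma)\le2Cc_0\,r\log h .$$
The constant $C$ does not depend on $c_0$. Taking $c_0\le1/(100C)$ and $h_0$ large completes the proof. ∎

### B.3 Embedding in a quadratic problem

Set $\gamma=10/\sqrt\kappa$. On variables $(u,s)\in\mathbb R^{2m}\oplus\mathbb R^r$, define
$$\mathsf L=\begin{pmatrix}M&-S\\0&I\end{pmatrix},\qquad\mathsf H(A,B)=\frac9{\gamma^2}\mathsf L^\top\mathsf L,\qquad\text{so that}\quad\mathsf L^{-1}=\begin{pmatrix}M^{-1}&X\\0&I\end{pmatrix}.$$
We have $\|\mathsf L\|\le3$ and $\|\mathsf L^{-1}\|\le3/\gamma$, so $I\preceq\mathsf H\preceq0.81\kappa I$. Each row of $\mathsf L$ depends on at most one of $A$ and $B$. Thus $\mathsf H$ is a sum of two positive semidefinite matrices, one known to each client. For $a_k=(0,e_k)$ and the $k$-th column $x_k$ of $X$,
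$$\mathsf H^{-1}a_k=\frac{\gamma^2}9(x_k,e_k). \tag{7}$$

*Proof of Theorem 3.* Take $m=\lfloor d/3\rfloor$ and $h=\epsilon^{-1/2}$, and pad $\mathsf H$ with an identity block. Fix the randomness so that the protocol succeeds with probability at least $2/3$ over $(A,B)$. Let the client project its $r$ outputs onto the unit ball and publish them to precision $\epsilon$. This takes $O(rd\log(1/\epsilon))$ bits, which is at most $\Lambda m/2$ for large $\kappa$.

If the cost were below $\Lambda m/4$, Proposition 5 would apply. On success, however, Eq. (7) places every $x_k$ within $18\epsilon/\gamma^2\le1/h$ of a public subspace of dimension $r$. This is a contradiction, and $\Lambda m/4=\Omega(rd\sqrt\kappa\log(1/\epsilon))$. ∎

## C FROM VECTORS TO SCALAR HYPER-GRADIENTS

We prove Theorem 2. Take $m=\lfloor d/5\rfloor$, $h=m^{1/200}$, and $\tau=d^{-5}$.

**Hessians** Clients 1 and 2 hold the system of Appendix B.3. Clients 3 and 4 hold an independent copy on separate coordinates, whose objects we mark with primes. Give client 1 the identity on the remaining coordinates, and call the resulting total matrix $H^0$.

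Client 5 holds a $2m\times2m$ matrix $\Gamma$ with independent $N(0,d^{-3})$ entries. We have $\Pr(\|\Gamma\|>1)\le\mathbb E\|\Gamma\|_F^2\le1/d$. On that event the client uses zero instead, and we count a failure. Let $\tilde\Gamma$ be the symmetric matrix with $\Gamma$ in block $(u',u)$, its transpose in block $(u,u')$, and zeros elsewhere. Give client 5 the Hessian $\tau(I-\tilde\Gamma)$, and give all further clients zero.

Finally, add $\tau I/n$ to every client's Hessian. All local Hessians are now positive definite, and $H=H^0+\tau(2I-\tilde\Gamma)$ lies between $I$ and $\kappa I$. Expanding the inverse to first order and using Eq. (7),
$$\Big|a_k'^\top H^{-1}a_k-\tau(\gamma^2/9)^2\,x_k'^\top\Gamma x_k\Big|\le9\tau^2. \tag{8}$$

**Remaining inputs** Let $\mathsf A=[\alpha_1\cdots\alpha_r]$. Choose rows $i_1,\dots,i_r$ whose submatrix $\mathsf A_0$ has the largest absolute determinant. By Cramer's rule, the entries of $\mathsf A\mathsf A_0^{-1}$ lie in $[-1,1]$, so $\|\mathsf A_0^{-1}\|\le n$. The matrix
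$$\Theta=d^{-2}[\beta_1\cdots\beta_r]\operatorname{diag}(\sigma_k^{-1})\mathsf A_0^{-1}$$
thus has norm at most one. Set $v_j=\sum_k\Theta_{jk}a_k$ and $J_{i_k}=a_k'^\top$, with all other $J_i$ equal to zero. These inputs are deterministic and satisfy Assumption 1. They give $g_{i_k}=d^{-2}a_k'^\top H^{-1}a_k$.

We have $(\gamma^2/9)^2\ge1/d$ and $\epsilon\le d^{-12}$. By Eq. (8), an accurate output of client $i_k$ determines $x_k'^\top\Gamma x_k$ within $10d^{-4}$. Let that client clip this estimate to $[-1,1]$ and publish a rounded value $y_k$, using $O(\log d)$ bits. After fixing the randomness, we obtain a deterministic protocol with transcript $\Pi$ and
$$\Pr\big(|y_k-x_k'^\top\Gamma x_k|\le d^{-3}\text{ for all }k\big)\ge0.6. \tag{9}$$

Suppose that the cost is below $c\,rd\sqrt\kappa\log d$, with $c$ small. Then each of clients 1 to 5 writes at most $\Lambda m/2$ bits. The other clients have fixed inputs, so
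$$I(\Gamma;\Pi)\le3\Lambda m\le3m^{1.005}. \tag{10}$$

**Resampling** Given $\Pi$, the matrices $X$, $X'$ and $\Gamma$ are independent. Let $\ell=\lfloor m^{0.6}\rfloor$. Draw $\ell$ copies of $X$ and $\ell$ copies of $X'$ from their conditional laws, independently of each other and of the inputs. Draw an independent uniform $k\in[r]$, and denote the $k$-th columns of the copies by $\xi_1,\dots,\xi_\ell$ and $\xi_1',\dots,\xi_\ell'$.

Call $\xi_a$ *fresh* if its distance from $\operatorname{span}(\xi_1,\dots,\xi_{a-1})$ exceeds $1/h$. Define freshness of $\xi'_{a'}$ in the same way.

All columns of the first $a-1$ copies of $X$ span a subspace of dimension at most $r\ell\le m^{2/3}$. This subspace is a function of $\Pi$ and independent randomness. Its joint law with the $a$-th copy equals its joint law with $X$. Conditioning on that randomness and on the inputs of clients 3 to 5 leaves a deterministic two-client protocol, to which Proposition 5 applies. Thus each $\xi_a$ is fresh with probability at least $0.98$. The same holds for each $\xi'_{a'}$.

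Let $\Phi$ count the pairs $(a,a')$ for which both vectors are fresh and $|y_k-\xi_{a'}'^\top\Gamma\xi_a|\le d^{-3}$. By Eq. (9),
$$\mathbb E\Phi\ge(0.6-0.04)\ell^2\ge\ell^2/2 .$$

Now replace $\Gamma$ by an independent copy. Condition on $\Pi$, $k$ and the resampled vectors, and reveal the numbers $\xi_{a'}'^\top\Gamma\xi_a$ in lexicographic order. The tensor product of the Gram–Schmidt residuals of $\xi_a$ and $\xi'_{a'}$ is orthogonal to all earlier tensors. For a fresh pair, the next number is therefore conditionally Gaussian with standard deviation at least $h^{-2}d^{-3/2}\ge d^{-2}$. It is counted by $\Phi$ with conditional probability at most $1/d\le e^{-4}$.

In this experiment $\mathbb Ee^{4\Phi}\le2^{\ell^2}$. Since $k$ and the resampled vectors are independent of $\Gamma$ given $\Pi$, Eq. (3) gives
$$I(\Gamma;\Pi)\ge2\ell^2-\ell^2\log2\ge\ell^2 .$$
This contradicts Eq. (10) and proves Theorem 2. ∎

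## D LOWER BOUND FOR MANY CLIENTS

We prove Theorem 4. Let $s=\min\{r,\lfloor d/3\rfloor\}$ and $m=d-2s$. Then $sm\ge7$ and $sm\ge d\min\{r,d\}/12$.

Client $j$ holds independent uniform matrices $X_j,Y_j\in\{0,1\}^{s\times m}$. With $\tau=(nd)^{-3}$, set
$$N_j=\begin{pmatrix}0&X_j&0\\X_j^\top&0&Y_j^\top\\0&Y_j&0\end{pmatrix},\qquad H_j=\frac32\Big(\frac In-\tau N_j\Big).$$
Let $a_k$ and $a_k'$ be the coordinate vectors of the first and third blocks. Set
$$J_i=\sum_{k\le s}\frac{\sigma_s}{\sigma_k}\alpha_{k,i}a_k^\top,\qquad v_j=\sum_{k\le s}\beta_{k,j}a_k' .$$
Since $\|N_j\|\le d$, Assumption 1 holds with $\kappa=2$. The Neumann series gives
$$\sum_ig_i=\sigma_s\sum_{k\le s}a_k^\top H^{-1}a_k'=\tfrac23\sigma_s\tau^2(W+\Delta),\qquad W=\Big\langle\sum_jX_j,\sum_jY_j\Big\rangle .$$
Only even powers of $\sum_jN_j$ contribute to this block, so $|\Delta|\le2s\tau^2(nd)^4\le1/16$.

Put $\hat W=\frac3{2\sigma_s\tau^2}\sum_i\hat g_i$. On success, $|\hat W-W|\le1/8$. As $W$ is an integer,
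$$\operatorname{Re}\,\mathbb E\big[(-1)^We^{-\mathrm i\pi\hat W}\big]\ge\tfrac23\cos\tfrac\pi8-\tfrac13>\tfrac14. \tag{11}$$

Consider two clients $j\ne k$, and fix the other inputs and the randomness. On the product set of a transcript, $e^{-\mathrm i\pi\hat W}$ is a product of two functions of modulus one, one for each client. Up to similar factors, $(-1)^W$ equals
$$(-1)^{\langle X_j,Y_k\rangle+\langle X_k,Y_j\rangle}.$$
This is a Hadamard matrix of order $2^{2sm}$, with spectral norm $2^{sm}$. A transcript of probability $p$ therefore contributes at most $2^{-sm}\sqrt p$ in absolute value to the expectation in Eq. (11).

There are at most $2^{sm}$ transcripts in which $j$ and $k$ together write at most $sm$ bits. By the Cauchy–Schwarz inequality, they contribute at most $2^{-sm/2}<1/8$. Averaging over the fixed variables, Eq. (11) shows that the pair writes more than $sm$ bits with probability at least $1/8$.

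This holds for every pair under the same input distribution. The expected total is thus at least $nsm/16\ge nd\min\{r,d\}/200$. ∎
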